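\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Optimal Weighting of Contexts and the\\
Minimax Redundancy of Stationary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context coders learn each context with the help of a shorter one. The
shorter context acts as mismatched training data, and it needs a
weight. We find the optimal weights, and with them the redundancy of
stationary sources in terms of their conditional entropies
$H_k\downarrow H$. Over an $m$-ary alphabet, for every message
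length~$n$ and every bound $H_k-H\le\varepsilon_k$, the minimax
redundancy is $\ln n+\sum_k m^k\ln^+(n\varepsilon_k/m^k)$, up to
factors depending only on~$m$. No continuity, mixing or ergodicity is
assumed. For positive sources with summable variations we also find
the constant: order~$k$ costs $\frac{d_k}{2}\ln(1+2nD_k/d_k)$ nats,
where $D_k=H_{k-1}-H_k$ and $d_k=(m-1)^2m^{k-1}$. One explicit code
attains both results without knowing the entropies. On individual
sequences it pays for a context split by the logarithm of its
likelihood gain, where classical codes pay by the logarithm of its
count. When the entropies converge geometrically, its redundancy has
order~$n^\alpha$ for an explicit $\alpha<1$, and binary context-tree
weighting is worse by a factor of order at least $(\ln n)^{1-\alpha}$.
\end{abstract}

\section{Introduction}

A context coder always has training data at hand. Before a long
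context has been seen often, its shorter suffix has, and the two
usually predict alike. Prediction by partial matching~\cite{CW} and
hierarchical language models~\cite{MP} rely on this. The mismatch
between the two contexts is a familiar quantity. Let $H_k$ be the
entropy of a symbol given the $k$ preceding ones, and $H$ its limit.
Then $D_k=H_{k-1}-H_k$ is the average divergence between contexts of
length~$k$ and their suffixes of length~$k-1$. The curve~$H_k$ has
been the standard summary of a source with memory since
Shannon~\cite{Shannon}. What does it say about the cost of learning
the source?

The two ends of the question are settled. A Markov source of fixed
order costs $\frac12\ln n$ nats per parameter~\cite{KT,Rissanen}. The
class of all stationary ergodic sources admits no redundancy
rate~\cite{Shields}. In between, the classical tool is to choose a
context length or a context tree, or to mix over the choices, as in
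twice-universal coding~\cite{Ryabko} and context-tree weighting
(CTW)~\cite{WST}. Each retained context is learned from scratch by a
Krichevsky--Trofimov (KT) estimator. If $H_k-H\le\varepsilon_k$, this
guarantees a redundancy of order
$\min_k\{n\varepsilon_k+m^k\ln(2+n/m^k)\}$. The closest minimax study
is that of Wu, Hosseini and Santhanam~\cite{WHS}. It treats binary
sources under a uniform continuity condition, which is much stronger
than a bound on entropies, and for geometric rates its bounds do not
meet.\footnote{An arXiv version of~\cite{WHS} states, in its
Corollary~2, a lower bound of the form $n^\alpha\log n$ for geometric
rates. This does not follow from its Theorem~1, whose best value has
order $(n/\log n)^\alpha$.}

This paper answers the question by weighting. Reznik~\cite{Reznik}
recently applied the power prior of Ibrahim and Chen~\cite{IC} to a
memoryless KT code with $d$ parameters, trained on $\ell$ symbols at
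divergence~$D$. He obtained the weight $d/(2\ell D+d)$ and a harmonic
law for the effective training length, and observed that weighting
saves up to $d/2$ nats over truncation. We let each order of the
message train the next one. The weight of order~$k$ is
\begin{equation}\label{eq:xi}
\xi_k^*=\frac{d_k}{2nD_k+d_k},\qquad d_k=(m-1)^2m^{k-1},
\end{equation}
and the resulting redundancy is
\begin{equation}\label{eq:F}
F_n(D)=\frac{m-1}{2}\ln n+\sum_{k\ge1}\frac{d_k}{2}
\ln\Bigl(1+\frac{2nD_k}{d_k}\Bigr).
\end{equation}
The optimality proved here is among all codes. Theorem~\ref{thm:order}
gives the minimax order for every entropy bound, over all stationary
sources. Theorems~\ref{thm:sharp} and~\ref{thm:exact} show that
\eqref{eq:F} is the exact first-order answer under summable
variations. Theorem~\ref{thm:ctw} shows that CTW misses it by an
unbounded factor.

The code transmits substring counts in order of length. That idea is
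the substring enumeration of Dub\'e and Beaudoin~\cite{DB}, whose
universality was proved using uniform laws for short contexts and
hypergeometric laws for long ones~\cite{DY}. The new ingredient is a
weighted law between these extremes. Sums like~\eqref{eq:F} are
familiar in Gaussian sequence models~\cite{XL}, and refinement across
scales is the principle of chaining~\cite{CL}. Here the contexts are
generated by the source itself, which may mix arbitrarily slowly.

Section~\ref{sec:code} defines the code, and Section~\ref{sec:red}
analyzes it. Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:impl} treats implementation, and
Section~\ref{sec:concl} concludes.

\section{The Weighted Context Code}
\label{sec:code}

The alphabet is $\{1,\dots,m\}$, with $m\ge2$ fixed, and from now on
$d=(m-1)^2$. A code is a subprobability~$Q$ on messages
$x=x_1\cdots x_n$, with length $-\ln Q(x)$ nats. Its \emph{redundancy}
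on a stationary source~$P$ is
$R_n(Q,P)=\E\ln\bigl(P(x)/Q(x)\bigr)$. Since the block entropy is at
least~$nH$, we have $R_n(Q,P)\le-\E\ln Q(x)-nH$. The letters $c,C$
denote positive constants that depend only on~$m$, unless stated
otherwise, and $\ln^+=\max(\ln,0)$.

Fix a depth $K<n$ and put $n'=n-K$. For a word~$u$ of length at
most~$K$, let $N(u,b)$ count the positions $t\in(K,n]$ at which
$x_t=b$ is immediately preceded by~$u$. Put
\[
N(u)=\sum_bN(u,b),\qquad
\hat L_u=\sum_bN(u,b)\ln\frac{N(u)}{N(u,b)},\qquad
n'\hat H_k=\sum_{|u|=k}\hat L_u .
\]
The \emph{table} of a context~$s$, $|s|<K$, is $Y_{ab}=N(as,b)$. Its
column sums are $N(s,b)$. Its row sums follow from counts of the same
order: if $as=s'b'$, then
\[
N(as)=N(s',b')+\one\{x_1\cdots x_K\text{ ends in }as\}
-\one\{x\text{ ends in }as\}.
\]
For any table with row sums $p_a$, column sums $q_b$ and total~$N$,
define the expected counts $e_{ab}=p_aq_b/N$, the hypergeometric
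probability, and the \emph{gain}:
\[
h(Y)=\frac{\prod_ap_a!\,\prod_bq_b!}{N!\,\prod_{a,b}Y_{ab}!},\qquad
G(Y)=\sum_{a,b}Y_{ab}\ln\frac{Y_{ab}}{e_{ab}} .
\]
The gain of the table of~$s$ is $G_s=\hat L_s-\sum_a\hat L_{as}$, and
$0\le G_s\le N(s)\ln m$.

An $m\times m$ table splits into $d$ tables of size
$2\times2$~\cite{Lancaster}. For $a,b<m$, keep the rows $\ge a$ and
the columns $\ge b$, then merge the rows $>a$ and the columns $>b$.
The corner entry of this table is~$Y_{ab}$. In lexicographic order of
$(a,b)$, its margins are determined by the margins of~$Y$ and the
earlier corners. Both $G$ and $-\ln h$ have the form
$\sum\phi(Y_{ab})-\sum\phi(p_a)-\sum\phi(q_b)+\phi(N)$. Such an
expression telescopes when rows, and then columns, are split off one
at a time. Hence both are sums over the $d$ small tables.

Given its margins, a small table is identified with its corner~$j$.
At weight $\xi\in(0,1]$ the corner is coded with probability
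\begin{equation}\label{eq:law}
\frac{h(j)\,e^{(1-\xi)G(j)}}{Z(\xi)},\qquad
Z(\xi)=\sum_jh(j)\,e^{(1-\xi)G(j)} .
\end{equation}
This has the form of a power prior. The factor $he^G$ is a discrete
Jeffreys-type measure, and $e^{-\xi G}$ is the likelihood ratio of the
shorter context raised to the power~$\xi$. At $\xi=1$ the shorter
context is trusted fully.

Given weights~$\xi_s$, the encoder sends four things:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item the first $K$ and the last $K$ symbols;
\item the counts $N(\emptyset,b)$, with the KT probability of their
type class;
\item the tables of all contexts with $|s|<K$, shortest first,
by~\eqref{eq:law};
\item for each~$u$ of length~$K$, the order of the symbols that
follow~$u$, uniformly among the $N(u)!/\prod_bN(u,b)!$ possibilities.
\end{enumerate}
The decoder knows all margins when it needs them, and it recovers~$x$
by walking forward from $x_1\cdots x_K$. The product of~$h$ over the
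tables with $|s|=k-1$ is $\Pi_k/\Pi_{k-1}$, where
$\Pi_k=\prod_{|u|=k}\bigl(N(u)!/\prod_bN(u,b)!\bigr)$. These factors
telescope and cancel against steps 2 and~4. The length is therefore
exactly
\begin{equation}\label{eq:length}
2K\ln m+L_{\rm KT}+\sum_{|s|<K}\bigl[\ln Z_s-(1-\xi_s)G_s\bigr].
\end{equation}
Here $Z_s$ is the product of the $d$ normalizers used at~$s$, and
$L_{\rm KT}\le n'\hat H_0+\frac{m-1}{2}\ln n+C$ is the memoryless KT
length of $x_{K+1}\cdots x_n$~\cite{KT}. A context with $\xi_s=1$
contributes zero.

A header describes the weights. An integer $j\ge0$ costs $2\ln(j+2)$
nats, and one bit selects between two formats.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \emph{By order.} The header lists $K$, a threshold~$A$, a
resolution $r\ge1$, and $j_1,\dots,j_K$. Then $\xi_s=e^{-j_k/r}$ if
$|s|=k-1$ and $N(s)\ge A$, and $\xi_s=1$ otherwise.
\item \emph{By tree.} The header lists $K$, the set~$T$ of internal
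nodes of a complete context tree of depth at most~$K$, in $1+m|T|$
bits, and an integer $j_s$ for each $s\in T$. Then $\xi_s=e^{-j_s}$
on~$T$, and $\xi_s=1$ elsewhere.
\end{itemize}
The \emph{weighted context code}~$Q^*$ uses the header that minimizes
the total length. It depends only on $m$ and~$n$.

\section{Redundancy Analysis}
\label{sec:red}

By~\eqref{eq:length}, the price of a weight is its normalizer. Two
estimates of it are needed, one uniform and one sharp.

\begin{lemma}\label{lem:Z}
For all $2\times2$ margins and all $\xi\in(0,1]$,
\begin{equation}\label{eq:Z}
1\le Z(\xi)\le C\xi^{-1/2}\ln(e/\xi).
\end{equation}
For every $\zeta>0$ there is a $B$ such that
$\ln Z(\xi)\le(\frac12+\zeta)\ln\frac1\xi+\zeta$ for all~$\xi$,
whenever the four expected counts are at least~$B$.
\end{lemma}

\begin{proof}
The lower bound holds because $G\ge0$. If a margin vanishes, $Z=1$.
Otherwise, by symmetry, let the first row and column sums satisfy
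$1\le p\le q\le N/2$. The cells are
$(y_1,\dots,y_4)=(j,\,p-j,\,q-j,\,N-p-q+j)$, and their expected counts
satisfy $e_3\ge q/2$ and $e_4\ge N/4$. Stirling's formula gives
\[
he^G\le C\Bigl[\frac{(p+1)(q+1)(N+1)}{\prod_i(y_i+1)}\Bigr]^{1/2}.
\]
If $j\ge p/2$, then $y_1\ge p/2$ and $y_4\ge N/4$; put
$(y,y',e')=(y_2,y_3,e_3)$. If $j<p/2$, then $y_2\ge p/2$ and
$y_3\ge q/2$; put $(y,y',e')=(y_1,y_4,e_4)$. In both cases $y\le y'$
and
\[
he^G\le C\Bigl[\frac{e'+1}{(y+1)(y'+1)}\Bigr]^{1/2}.
\]
Now $G\ge\sum_i(\sqrt{y_i}-\sqrt{e_i})^2$. On the set $G\le z$, with
$z\ge1$, we thus have $e'\le2y'+2z$, and so
\[
he^G\le\frac{C}{\sqrt{y+1}}+\frac{C\sqrt z}{y+1}\,\one\{y<z\}.
\]
In each case $y$ determines~$j$, and $\sqrt y$ lies in an interval of
length $2\sqrt z$. Hence $\sum_{G\le z}he^G\le C\sqrt z\ln(ez)$.
Summing $he^Ge^{-\xi G}$ over the shells $i-1\le\xi G<i$
gives~\eqref{eq:Z}.

Next let $\min_ie_i\to\infty$. The law~$h$ has variance
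$\frac{N}{N-1}(\sum_i1/e_i)^{-1}\to\infty$. It is the law of a sum of
independent Bernoulli variables~\cite{VM}, so it is asymptotically
normal. By Taylor expansion, $2G$ converges in law to~$\chi^2_1$. For
fixed~$\xi$, the bound on $Z(\xi/2)$ makes $e^{(1-\xi)G}$ uniformly
integrable, and therefore $Z(\xi)\to\xi^{-1/2}$. By monotonicity the
convergence is uniform on each interval $[\xi_0,1]$. For small
enough~$\xi_0$, the range $\xi<\xi_0$ is covered by~\eqref{eq:Z}.
\end{proof}

\subsection{Individual Sequences: the Cost of a Split}

For a tree of depth~$K$ with internal nodes~$T$, let $\hat L_T$ be the
sum of $\hat L_u$ over its leaves. It is the length of
$x_{K+1}\cdots x_n$ under the best source on that tree.

\begin{theorem}[Cost of a split]\label{thm:tree}
For every message and every tree of depth less than~$n$,
\[
-\ln Q^*(x)\le\hat L_T+\frac{m-1}{2}\ln n+C
+\sum_{s\in T}\Bigl[\frac d2\ln(1+G_s)+C\ln\ln(16+G_s)\Bigr].
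\]
\end{theorem}

\begin{proof}
Use the tree format with $j_s=\lceil\ln(1+G_s)\rceil$. Then
$\xi_sG_s\le1$, and \eqref{eq:Z} gives
$\ln Z_s\le dj_s/2+C\ln(2+j_s)$. Substitute in~\eqref{eq:length},
using $n'\hat H_0-\sum_{s\in T}G_s=\hat L_T$ and $K\le|T|$.
\end{proof}

A split adds $d$ parameters, for which KT-based codes are charged
about $\frac d2\ln N(s)$. Here the count is replaced by the gain,
which is at most $N(s)\ln m$ and can be far smaller.

\subsection{Stationary Sources: the Order}

Let $m\ge\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$. The bound
on~$\varepsilon_0$ loses nothing, since $H_0\le\ln m$. Let
$\mathcal P(\varepsilon)$ consist of all stationary sources with
$H_k-H\le\varepsilon_k$ for every $k\ge0$, and put
\[
\Psi_n(\varepsilon)=\ln n+\sum_{k\ge0}m^k
\ln^+\frac{n\varepsilon_k}{m^k}.
\]

\begin{theorem}[Minimax order]\label{thm:order}
For every such~$\varepsilon$ and every $n\ge2$,
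\[
c\,\Psi_n(\varepsilon)\le
\inf_Q\sup_{P\in\mathcal P(\varepsilon)}R_n(Q,P)\le
\sup_{P\in\mathcal P(\varepsilon)}R_n(Q^*,P)\le C\,\Psi_n(\varepsilon).
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Put $y_k=n\varepsilon_{k-1}/m^{k-1}$, and let $K$ be the number of
$k\ge1$ with $y_k>1$. Then
\begin{equation}\label{eq:y}
\Psi_n=\ln n+\sum_{k=1}^Km^{k-1}\ln y_k,\qquad
y_k\ge m^{K-k}\ \ (k\le K),\qquad m^K\le Cn .
\end{equation}
The term $k=K-1$ shows that $m^K\le C\Psi_n$; for $K\le1$ this is
trivial. Bounded~$n$ are handled by the header of depth zero, so
assume $K<n$.

Use the order format with $A=0$, $r=1$ and $j_k=\lceil\ln y_k\rceil$.
The weights $\xi_k=e^{-j_k}$ are nondecreasing. With $\xi_0=0$ and
$\xi_{K+1}=1$, summation by parts gives
\[
n'\hat H_0-\sum_{|s|<K}(1-\xi_s)G_s
=n'\sum_{k=0}^K(\xi_{k+1}-\xi_k)\hat H_k .
\]
This is a convex combination of empirical entropies. The quantity
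$n'\hat H_k$ is at most the length under the true order-$k$
conditional law, so $\E\hat H_k\le H_k$ by stationarity alone. The
expectation of the display is thus at most
$nH+\sum_{k=0}^K\xi_{k+1}n\varepsilon_k\le nH+\sum_{k=0}^Km^k$.
By~\eqref{eq:Z}, the normalizers, the header and the $2K$ boundary
symbols cost at most $C+C\sum_{k\le K}m^k(1+\ln y_k)\le C\Psi_n$.
\end{proof}

The lower bound is proved in Section~\ref{sec:loworder}.

\subsection{Regular Sources: the Constant}

Fix $0<\eta<1/m$ and a nonincreasing summable sequence
$(\omega_k)_{k\ge0}$, with tails $\Omega_k=\sum_{j\ge k}\omega_j$.
Call a stationary source \emph{regular} if the law of the next symbol
given the infinite past has a version $g(b\mid\cdot)\ge\eta$ that
changes by at most~$\omega_k$ between pasts sharing their last $k$
symbols. In this subsection, constants may also depend on~$\eta$ and
on an upper bound for~$\Omega_0$.

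Write $\mu_u=\E N(u)=n'P(u)$ and
\[
N(u,b)-N(u)P(b\mid u)=M_{u,b}+\Gamma_{u,b}.
\]
The martingale~$M_{u,b}$ sums $\one\{x_t=b\}-g(b\mid x_{<t})$ over the
positions with context~$u$. The drift~$\Gamma_{u,b}$ sums
$g(b\mid x_{<t})-P(b\mid u)$ over them, and it has mean zero. The next
two lemmas hold for counts over any $n'$ consecutive positions.

\begin{lemma}\label{lem:var}
For a regular source, $\Var N(u)$ and $\Var N(u,b)$ are at
most~$C\mu_u$, and $\E\Gamma_{u,b}^2\le C\Omega_{|u|}^2\mu_u$.
\end{lemma}

\begin{proof}
We use the coupling of~\cite{BFG}. Run the source from two pasts,
coupling each new pair of symbols maximally. Call time~$0$, and every
time of disagreement, a \emph{break}. After any break, the conditional
probability of no further break is at least
$\prod_{i\ge0}(1-\min\{m\omega_i,1-\eta\})\ge c$. The expected number
of breaks is therefore at most~$C$.

Let $f$ be a function of the history that vanishes unless the history
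ends in~$u$. Suppose that $|f|\le\beta$, and that $f$ changes by at
most~$\beta_i$ between histories sharing their last $i\ge|u|$ symbols.
Consider a time $i$ steps after the latest break. If $i\ge|u|$, the
two values of~$f$ differ by at most~$\beta_i$. If $i<|u|$, a nonzero
value requires $i$ prescribed symbols after the break, which has
conditional probability at most $(1-\eta)^i$ in each copy. Sum over
breaks and over~$i$, and average the second past under~$P$. Writing
$f_t$ for the value at time~$t$, we get, for every past,
\[
\sum_{t\ge0}\bigl|\E[f_t\mid x_{\le0}]-\E f\bigr|
\le C\Bigl(\beta+\sum_{i\ge|u|}\beta_i\Bigr).
\]
Multiplying by $\E|f_0|\le\beta P(u)$ bounds
$\sum_{t\ge0}|\Cov(f_0,f_t)|$. Apply this to the indicators of $u$
and~$ub$, with $\beta=1$ and $\beta_i=0$, and to the summand
of~$\Gamma_{u,b}$, with $\beta=\omega_{|u|}$ and $\beta_i=\omega_i$.
\end{proof}

The second lemma evaluates the Wilks excess
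\[
W_u=\sum_bN(u,b)\ln\frac{N(u,b)}{N(u)P(b\mid u)}\ \ge0 .
\]

\begin{lemma}\label{lem:wilks}
For a regular source, $\E W_u\le C$. Moreover $\E W_u\to(m-1)/2$ as
$\min\{|u|,\mu_u\}\to\infty$, uniformly over regular sources.
\end{lemma}

\begin{proof}
Write $\mu=\mu_u$ and $p_b=P(b\mid u)$. The excess $W_u$ is the
infimum over $\nu>0$ of
$\sum_b[N(u,b)\ln\frac{N(u,b)}{\nu p_b}-N(u,b)+\nu p_b]$. Taking
$\nu=\mu$ gives $W_u\le\sum_b(N(u,b)-\mu p_b)^2/(\mu p_b)$, and
Lemma~\ref{lem:var} proves the first claim.

For the second, take any sequence of sources and words along which
$|u|,\mu\to\infty$. Passing to a subsequence, let $p\to\bar p$. Let
$V$ be the vector with entries $N(u,b)-N(u)p_b$. By
Lemma~\ref{lem:var}, $\Gamma_{u,\cdot}/\sqrt\mu\to0$ and
$N(u)/\mu\to1$ in~$L^2$. The martingale $M_{u,\cdot}/\sqrt\mu$ has
uniformly vanishing increments, and its predictable covariance tends
in~$L^1$ to $\Sigma=\operatorname{diag}\bar p-\bar p\bar p^{\top}$. By
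the martingale central limit theorem~\cite{HH}, $V/\sqrt\mu$ converges
in law to $\mathcal N(0,\Sigma)$. Its second moments converge too, so
$|V|^2/\mu$ is uniformly integrable.

Fix a small $\zeta>0$, and let $\mathcal A$ be the event that
$|N(u,b)-\mu p_b|\le\zeta\mu$ for all~$b$. Then
$\Pr(\mathcal A^c)\le C/(\zeta^2\mu)$. On~$\mathcal A$, Taylor
expansion gives $W_u=(1+O(\zeta))\sum_bV_b^2/(2\mu p_b)$. The
expectation of this sum on~$\mathcal A$ tends to
$\frac12\sum_b(1-\bar p_b)=(m-1)/2$. Everywhere,
$W_u\le C|V|$, since $W_u\le C|V|^2/N(u)$ and $|V_b|\le N(u)$. Thus
\[
\E[W_u\one_{\mathcal A^c}]\le
C\bigl(\E[\mu^{-1}|V|^2\one_{\mathcal A^c}]\bigr)^{1/2}
\bigl(\mu\Pr(\mathcal A^c)\bigr)^{1/2}\to0 .
\]
Finally let $\zeta\to0$.
\end{proof}

\begin{theorem}[Attained redundancy]\label{thm:sharp}
Uniformly over regular sources, $R_n(Q^*,P)\le(1+o(1))F_n(D)$, where
$D_k=H_{k-1}-H_k$ are the entropy decrements of~$P$ itself.
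\end{theorem}

\begin{proof}
Fix $0<\delta<1$ and put $z_k=2nD_k/d_k$. Call order~$k$ \emph{active}
if $z_k\ge\delta$. Let $K=O(\ln n)$ be the largest active order, or
zero if there is none. Use the order format with
$r=\lceil1/(\delta\ln(1+\delta))\rceil$. Take
$j_k=\lceil r\ln(1+z_k)\rceil$ at active orders and $j_k=0$ elsewhere.
At active orders, $w_k=j_k/r$ satisfies
\[
\ln(1+z_k)\le w_k\le(1+\delta)\ln(1+z_k),
\]
so $\xi_k=e^{-w_k}$ is a rounding of~\eqref{eq:xi}. Give each context
of length~$k-1$, for $k$ active, the mass $1+w_k$. The total mass~$U$
is at most $C_\delta F_n$. The threshold~$A$ will be chosen from a
fixed finite set. Since $K\le C\ln(2+U)$ and $w_k\le U$, the header
and all terms of order~$K$ cost $O(\ln^2(2+U))=o(F_n)$.

Put $J_s=n'\sum_{a,b}P(asb)\ln\frac{P(b\mid as)}{P(b\mid s)}$. Then
$0\le J_s\le C\mu_s\omega_{|s|}^2$ and $\sum_{|s|=k-1}J_s=n'D_k$.
Expanding the definition of the gain shows that
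\begin{equation}\label{eq:EG}
\E G_s=J_s+\sum_a\E W_{as}-\E W_s .
\end{equation}
Since $H=H_0-\sum_kD_k$, formula~\eqref{eq:length} gives
\begin{equation}\label{eq:split}
R_n(Q^*,P)\le\frac{m-1}{2}\ln n+\sum_{k\text{ inactive}}nD_k
+\sum_{k\text{ active}}\ \sum_{|s|=k-1}\gamma_s+o(F_n),
\end{equation}
where $\gamma_s=J_s+\E[\ln Z_s-(1-\xi_s)G_s]$. An inactive order
contributes at most $(1+\delta)\frac{d_k}{2}\ln(1+z_k)$. At an active
order we compare $\gamma_s$ with
\[
\bar\gamma_s=\xi_kJ_s+\tfrac d2(w_k-1+\xi_k)\ge0,\qquad
\sum_{|s|=k-1}\bar\gamma_s
\le\tfrac{d_k}{2}\bigl[\xi_k(1+z_k)-1+w_k\bigr]\le\tfrac{d_k}{2}w_k .
\]

Fix $\zeta>0$ and then a large integer~$A_0$. For $A=A_0^{4^i}$,
$0\le i<\lceil1/\zeta\rceil$, the intervals $[\sqrt A,A^2)$ are
disjoint. Choose~$A$ so that the contexts with $\mu_s$ in its interval
have mass at most~$\zeta U$. Let $k_0$ be large in terms of $\zeta$,
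$A_0$, $\eta$ and~$\omega$. There are three kinds of contexts with
$|s|\ge k_0$.

\emph{Frequent contexts, $\mu_s\ge A^2$.} The conditional
probabilities of~$s$ given two pasts have ratio at most
$\prod_i(1+\omega_i/\eta)\le C$. Hence $P(asb)\ge cP(s)$. By
Lemma~\ref{lem:var}, outside an event of probability $C/\mu_s$, all
cells of the table are within a factor two of their means. All
expected counts of the small tables are then at least~$c\mu_s$. The
two parts of Lemma~\ref{lem:Z} give
$\E\ln Z_s\le\frac d2w_k+C\zeta(1+w_k)$. By~\eqref{eq:EG} and
Lemma~\ref{lem:wilks}, $\E G_s\ge J_s+\frac d2-\zeta$. Also
$\E[G_s\one\{N(s)<A\}]\le CA/\mu_s\le\zeta$. Together these give
$\gamma_s\le\bar\gamma_s+C\zeta(1+w_k)$.

\emph{Rare contexts, $\mu_s<\sqrt A$.} Here $J_s\le\zeta$ by the
choice of~$k_0$, and $\Pr(N(s)\ge A)\le A^{-1/2}\le\zeta$.
By~\eqref{eq:Z}, $\gamma_s\le C\zeta(1+w_k)$.

\emph{The remaining contexts.} Again $J_s\le\zeta$, so
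$\gamma_s\le C(1+w_k)$. Their total is at most $C\zeta U$.

The contexts with $|s|<k_0$ are bounded in number, and all are
frequent for large~$n$. For them the first argument applies with
$\E G_s\ge J_s-C$, at a total extra cost~$O(1)$. Thus \eqref{eq:split}
is at most $(1+\delta+C\zeta C_\delta+o(1))F_n$. Let $\zeta\to0$ and
then $\delta\to0$.
\end{proof}

No code improves on this, even one that is told bounds on the
decrements.

\begin{theorem}[Exact minimax redundancy]\label{thm:exact}
Let all $\omega_k>0$, and let $\Delta_k\ge0$ satisfy
$\sum_{j>k}\sqrt{\Delta_j}=o(\omega_k)$. Over the regular sources with
$D_k\le\Delta_k$ for all~$k\ge1$,
\[
\inf_Q\sup_PR_n(Q,P)\ \sim\ \sup_PR_n(Q^*,P)\ \sim\ F_n(\Delta).
\]
\end{theorem}

The upper bound is Theorem~\ref{thm:sharp}, and the lower bound is
proved in Section~\ref{sec:lowexact}. A suitable~$\omega$ exists
whenever $\sum_kk\sqrt{\Delta_k}<\infty$. The profile~$\Delta$ need
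not be monotone, and it may have gaps.

\begin{corollary}[Geometric decay]\label{cor:geo}
Let $0<\rho<1$ and $\alpha=\ln m/\ln(m/\rho)$. Over all stationary
sources with $H_k-H\le\rho^k$, the minimax redundancy has
order~$n^\alpha$. In Theorem~\ref{thm:exact} with $\Delta_k=\rho^k$,
it is asymptotic to
\[
\sum_{k\in\mathbb Z}\frac{d_k}{2}\ln\Bigl(1+\frac{2n\rho^k}{d_k}\Bigr)
=n^\alpha\,\Phi(\ln n),
\]
where $\Phi$ is positive and continuous, with period $\ln(m/\rho)$.
\end{corollary}

\begin{proof}
In~\eqref{eq:y}, $m^K$ has order~$n^\alpha$ and
$\ln y_k=O(K-k+1)$, which gives the first claim. In the displayed sum,
the terms $k\le0$ total $O(\ln n)$. Multiplying $n$ by $m/\rho$ shifts
the index by one and multiplies the sum by $m=(m/\rho)^\alpha$.
\end{proof}

Three readings of these results are useful.

\emph{The harmonic law.} The effective length $\ell_k=\xi_k^*n$
satisfies $1/\ell_k=1/n+2D_k/d_k$, and order~$k$ contributes
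$\frac{d_k}{2}\ln(n/\ell_k)$ to~\eqref{eq:F}. The law
of~\cite{Reznik} thus reappears at every order, and its sum is a limit
on all codes.

\emph{Strong and weak orders.} If $nD_k\gg d_k$, each parameter costs
half a logarithm, as in the finite-order theory. If $nD_k\ll d_k$, the
cost is~$nD_k$, the loss from ignoring the order. Under geometric
decay, the orders between these regimes carry almost all of the
redundancy.

\emph{Adaptation is free.} The code knows none of $\varepsilon$,
$\Delta$, $\eta$ and~$\omega$. Knowing them would not improve the
order in Theorem~\ref{thm:order} or the constant in
Theorem~\ref{thm:exact}.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Construction: One Order at a Time}

Perturbing transition probabilities changes the stationary law, and
with it every~$D_k$. We therefore build the block probabilities
directly, in the order in which the code sends the counts. Let
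$\psi_1,\dots,\psi_{m-1}$ be functions on the alphabet that have zero
sum and are orthonormal under the uniform law. Define
\begin{equation}\label{eq:build}
\begin{aligned}
P(b)&=\frac1m\Bigl(1+\sum_i\theta_{0,i}\psi_i(b)\Bigr),\\
P(asb)&=\frac{P(as)P(sb)}{P(s)}+\frac{P(s)}{m^2}f_s(a,b),\qquad
f_s(a,b)=\sum_{i,j}\theta_{s,ij}\psi_i(a)\psi_j(b).
\end{aligned}
\end{equation}
The coefficients $\theta_{0,i}$ have order~$0$, and $\theta_{s,ij}$
has order $|s|+1$. Write $\bar P(a\mid s)=P(as)/P(s)$ for the backward
conditional law.

\begin{lemma}\label{lem:build}
Suppose the coefficients of order~$k$ are bounded in absolute value
by~$\lambda_k$, and $\lambda=\sum_k\lambda_k$ is below a small
constant. Then \eqref{eq:build} defines a stationary source such that:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] $P(b\mid s)$, $\bar P(a\mid s)$ and $g$ equal
$1/m+O(\lambda)$, and $g$ changes by at most $C\sum_{j>k}\lambda_j$
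between pasts sharing their last $k$ symbols;
\item[(b)] $|\ln(m^{|u|}P(u))|\le C\sum_{j<|u|}(|u|-j)\lambda_j$;
\item[(c)] $D_k=\frac12(1+O(\lambda))\sum_{|s|=k-1}P(s)
\sum_{i,j}\theta_{s,ij}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows and columns of $f_s$ sum to zero. By induction,
$\sum_aP(asb)=P(sb)$ and $\sum_bP(asb)=P(as)$. Also
\[
P(b\mid as)=P(b\mid s)+\frac{f_s(a,b)}{m^2\bar P(a\mid s)},\qquad
\bar P(a\mid sb)=\bar P(a\mid s)+\frac{f_s(a,b)}{m^2P(b\mid s)} .
\]
By induction again, both conditional laws stay above $1/(2m)$ and move
by at most $C\lambda_k$ at order~$k$. This gives positivity, and
gives~(a) with $g$ the uniform limit. Multiplying conditional
probabilities gives~(b). Given~$s$, the law of $(a,b)$ is the product
of its marginals plus $f_s/m^2$. Expanding its mutual information to
second order gives~(c).
\end{proof}

Now draw the coefficients independently. Those of order~$k$ are
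$\sigma_k$ times a standard normal conditioned on $[-B,B]$, with
$B\ge1$. Thus $\lambda_k=B\sigma_k$. We take $\sigma_k=0$ for
$k\ge n$. For every code, the average redundancy under this prior is
at least the mutual information $I(\theta;x)$.

To bound it, we estimate each coefficient. For $|s|=k-1$, put
\[
S_{s,ij}=\sum_{a,b}\tilde\psi_i(a)\,\tilde\psi'_j(b)\,N(as,b),
\]
with counts over the positions $(k,n]$. Here $\tilde\psi_i$ is
$\psi_i$ centered under $\bar P(\cdot\mid s)$, and $\tilde\psi'_j$ is
$\psi_j$ centered under $P(\cdot\mid s)$. The centerings and $P(s)$
depend only on orders below~$k$. By~\eqref{eq:build},
$\E[S_{s,ij}\mid\theta]=(n-k)P(s)\theta_{s,ij}$. At order zero,
$S_{0,i}=\sum_t\psi_i(x_t)$ has mean $n\theta_{0,i}$.

\begin{lemma}\label{lem:info}
Suppose that $\Var(S_{0,i}\mid\theta)\le v_0n$, and that
$\Var(S_{s,ij}\mid\theta)\le v_k(n-k)P(s)$ at every order with
$\sigma_k>0$, for all~$\theta$ in the support. Then
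\[
\frac{I(\theta;x)}{1-\delta_B}\ge
\frac{m-1}{2}\ln\Bigl(1+\frac{n\sigma_0^2}{v_0}\Bigr)
+\frac d2\sum_{k=1}^{n-1}\sum_{|s|=k-1}
\E\ln\Bigl(1+\frac{(n-k)P(s)\sigma_k^2}{v_k}\Bigr)
\]
for large~$B$, where $\delta_B$ depends only on~$B$ and tends to zero
as $B\to\infty$.
\end{lemma}

\begin{proof}
By the chain rule and independence, $I(\theta;x)$ is at least the sum,
over coefficients, of the information between a coefficient and its
statistic given all lower orders. So let $V$ be the conditioned
normal, with variance $\nu\le1$, and let $Y$ satisfy $\E[Y\mid V]=V$
and $\E(Y-V)^2\le1/z$. It suffices to show that
$I(V;Y)\ge\frac12(1-\delta_B)\ln(1+z)$ for all $z>0$.

The best linear estimate of~$V$ has mean square error at most
$\nu/(1+\nu z)\le1/(1+z)$. The Gaussian maximum-entropy bound gives
$I(V;Y)\ge\frac12\ln(1+z)-o(1)$ as $B\to\infty$, uniformly in~$z$.
Next, the even moments of~$V$ are at most the normal ones, so
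$\E e^{tV}\le e^{t^2/2}$. The variational formula for divergence then
gives
\[
I(V;Y)\ge\tfrac12\E\bigl(\E[V\mid Y]^2\bigr)
\ge\frac{\nu^2z}{2(1+\nu z)} .
\]
Use the first bound for $z\ge z_0$ and the second for $z<z_0$. Since
$\nu\to1$ and $z_0$ is arbitrarily small, the claim follows.
\end{proof}

\subsection{The Constant: Proof of Theorem~\ref{thm:exact}}
\label{sec:lowexact}

Fix $0<\delta<1$, and $B$ with $\delta_B\le\delta$. Put
$\Delta'_k=\min\{\Delta_k,(\ln n)^{-6}\}$ for $k\le\frac12\log_mn$,
and $\Delta'_k=\Delta_k$ beyond. Take
\[
\sigma_0=(\ln n)^{-3},\qquad
\sigma_k^2=2(1-\delta)\Delta'_k/d\quad(1\le k<n).
\]
The hypothesis implies $\sum_kk\sqrt{\Delta_k}<\infty$. Hence
$\lambda=o(1/\ln n)$, and $\sum_k(k+1)\lambda_k\to0$ by dominated
convergence. For large~$n$, every source in the support is regular.
Indeed, the bound $C\sum_{j>k}\lambda_j$ of Lemma~\ref{lem:build}(a)
is below~$\omega_k$ for all large~$k$ by hypothesis, and for the other
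finitely many~$k$ because $\lambda\to0$.

\emph{Variances.} In $S_{s,ij}$, substitute
$N(as,b)=M_{as,b}+\Gamma_{as,b}+N(as)P(b\mid as)$. By
Lemma~\ref{lem:build}(a), the martingale part has variance
$(1+O(\lambda))(n-k)P(s)$. Apply Lemma~\ref{lem:var} with the actual
variations of~$g$, whose sum tends to zero. The drift part then has
variance $o(1)(n-k)P(s)$. So does the third part, since
$\sum_b\tilde\psi'_j(b)P(b\mid as)=O(\lambda)$. Thus
Lemma~\ref{lem:info} applies with $v_0=O(1)$ and $v_k=1+o(1)$,
uniformly in $k\ge1$.

\emph{Information.} Order zero contributes
$(1-o(1))\frac{m-1}{2}\ln n$. For $k\le3\log_mn$,
Lemma~\ref{lem:build}(b) gives $P(s)=(1+o(1))m^{1-k}$, so order~$k$
contributes at least
\[
(1-\delta-o(1))\,\frac{d_k}{2}\ln\Bigl(1+\frac{2n\Delta'_k}{d_k}\Bigr).
\]
Where $\Delta'_k\ne\Delta_k$, we have
$n\Delta'_k/d_k\ge c\sqrt n/(\ln n)^6$ and
$\Delta_k/\Delta'_k=O((\ln n)^6)$. So $\Delta'_k$ may be replaced
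by~$\Delta_k$. For $3\log_mn<k<n$ we have $P(s)\le n^{-2}$, and
order~$k$ contributes at least $(1-\delta-o(1))(n-k)\Delta_k$. The
$k$th term of $F_n(\Delta)$ is at most $n\Delta_k$, and
$\sum_kk\Delta_k<\infty$. Therefore
$I(\theta;x)\ge(1-2\delta-o(1))F_n(\Delta)$.

\emph{The constraints.} By Lemma~\ref{lem:build}(c), for $k<n$,
$D_k=(1+o(1))(1-\delta)\Delta'_k\,\Xi_k$, where $\Xi_k\le B^2$ is a
weighted average of squares of conditioned normals. Given the lower
orders, $\Xi_k$ has mean at most~$1$ and variance at most
$B^4\max_sP(s)\le B^4(2/3)^{k-1}$. By Chebyshev's inequality there is
a fixed~$k_1$ such that, except with probability $\delta/B^2$, we have
$\Xi_k\le1+\delta$ for all $k>k_1$. On this event $D_k\le\Delta_k$ for
those~$k$. For $k\le k_1$ and large~$n$,
$D_k\le2B^2\Delta'_k\le\Delta_k$ always.

On the exceptional event we still have $D_k\le2B^2\Delta_k$, so
Theorem~\ref{thm:sharp} gives $R_n(Q^*,P)\le3B^2F_n(\Delta)$. For any
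code~$Q$, the average redundancy of $(Q+Q^*)/2$ now yields
\[
I(\theta;x)\le\ln2+\sup_PR_n(Q,P)+3\delta F_n(\Delta),
\]
with the supremum over the class of the theorem. Let $n\to\infty$ and
then $\delta\to0$.\qed

\subsection{The Order: Lower Bound in Theorem~\ref{thm:order}}
\label{sec:loworder}

For slowly decaying~$\varepsilon$, the variations of the constructed
sources have no bounded sum, and Lemma~\ref{lem:var} is unavailable.
Nearly uniform block probabilities turn out to suffice. The proof
compares Dirichlet forms and then uses the resolvent method of Kipnis
and Varadhan~\cite{KV}.

\begin{lemma}\label{lem:compare}
Let $P$ be a stationary Markov source of order~$K$ under which every
word of length at most $K+2$ has probability within a factor two of
uniform. For $1\le|u|\le K+1$, the number of occurrences of~$u$ ending
at $n$ consecutive positions has variance at most $Cn\nu$, where
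$\nu=m^{-|u|}+(K+1)^2m^{-2|u|}$.
\end{lemma}

\begin{proof}
The windows $X_t=x_{t-K}\cdots x_t$ form a Markov chain, with
transition operator~$\Pi$. For a function~$\phi$ of the window, put
$\mathcal E(\phi)=\E(\phi(X_1)-\phi(X_0))^2$. Let $\E_0$ and
$\mathcal E_0$ refer to the uniform memoryless source, so that
$\mathcal E_0\le2\mathcal E$. Let $f$ indicate that the window ends
in~$u$, and put $\bar f=f-P(u)$. Let $F$ be $\bar f$ times the density
of the window law with respect to the uniform law. Then $\E_0F=0$ and
$|F|\le2f+4m^{-|u|}$. Under~$\E_0$, the windows $X_0$ and $X_{-K-1}$
are independent, so
\[
\E[\bar f\phi]=\sum_{j=0}^K
\E_0\bigl[F(X_0)\bigl(\phi(X_{-j})-\phi(X_{-j-1})\bigr)\bigr].
\]
In term~$j$, replace $F(X_0)$ by its conditional expectation given the
symbols up to time~$-j$. This has $L^2$ norm at most
$2m^{-(|u|+\min\{j,|u|\})/2}+4m^{-|u|}$. By Cauchy--Schwarz,
$|\E[\bar f\phi]|\le C\sqrt{\nu\,\mathcal E(\phi)}$.

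Now let $\phi$ solve $(1+1/n)\phi-\Pi\phi=\bar f$. Pairing with~$\phi$
gives
\[
\tfrac1n\|\phi\|_2^2+\tfrac12\mathcal E(\phi)
\le C\sqrt{\nu\,\mathcal E(\phi)} .
\]
Hence $\mathcal E(\phi)\le C\nu$ and $\|\phi\|_2^2\le Cn\nu$. Finally,
\[
\sum_{t=1}^n\bar f(X_t)=\frac1n\sum_{t=1}^n\phi(X_t)
+\Pi\phi(X_0)-\Pi\phi(X_n)
+\sum_{t=1}^n\bigl[\phi(X_t)-\Pi\phi(X_{t-1})\bigr].
\]
The last sum is a martingale with variance at most
$n\mathcal E(\phi)$. The rest has norm at most $3\|\phi\|_2$.
\end{proof}

For bounded~$n$, $\Psi_n$ is bounded, and the $m$ constant sources
force a redundancy of~$\ln m$. So take $K$ and $y_k$ as
in~\eqref{eq:y}, and assume $K\le n/2$. Fix $B$ with
$\delta_B\le\frac12$, and put
\[
\sigma_0^2=c_1m^{-K/2},\qquad
\sigma_k^2=c_1\varepsilon_{k-1}m^{-(K-k)/2}\quad(1\le k\le K),
\]
with $\sigma_k=0$ beyond. The sources are Markov of order~$K$, and
$\sum_{j\le K}(K+2-j)\lambda_j\le C\sqrt{c_1}$. For small~$c_1$,
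Lemma~\ref{lem:build}(b) gives the hypothesis of
Lemma~\ref{lem:compare}. Lemma~\ref{lem:build}(c) gives
$H_k-H=\sum_{j>k}D_j\le Cc_1\varepsilon_k\le\varepsilon_k$. The whole
support thus lies in~$\mathcal P(\varepsilon)$.

Each statistic of order~$k$ is a bounded combination of at most~$m^2$
counts of words of length $k+1$. Since $K+1\le(k+1)(K-k+1)$,
Lemma~\ref{lem:compare} allows $v_k=C(K-k+1)^2$ for $0\le k\le K$.
By~\eqref{eq:y},
\[
\frac{(n-k)P(s)\sigma_k^2}{v_k}\ge c\,y_k\,m^{-3(K-k)/4}
\ge c\,y_k^{1/4},\qquad
\frac{n\sigma_0^2}{v_0}\ge c\,n^{1/4}.
\]
For $c\le1$ we have $\ln(1+cy^{1/4})\ge\frac c4\ln y$.
Lemma~\ref{lem:info} therefore gives
$I(\theta;x)\ge c\,\Psi_n(\varepsilon)$.\qed

\subsection{Context-Tree Weighting: an Unbounded Gap}

Binary CTW~\cite{WST} is defined by
$Q_s=\frac12\mathrm{KT}_s+\frac12Q_{0s}Q_{1s}$, with
$Q_s=\mathrm{KT}_s$ at the depth limit. Here $\mathrm{KT}_s$ is the KT
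probability of the symbols with context~$s$. As usual, the symbols
before the message are supplied to it free.

\begin{theorem}[Weighting beats selection]\label{thm:ctw}
Let $m=2$, with $\rho$ and $\alpha$ as in Corollary~\ref{cor:geo}. For
all large~$n$ there is a source with $H_k-H\le\rho^k$ for all~$k$ on
which CTW, with any depth limit, has redundancy at least
$c_\rho\,n^\alpha(\ln n)^{1-\alpha}$.
\end{theorem}

\begin{proof}
Constants here may depend on~$\rho$. Put
$K=\lfloor\alpha\log_2(n/\ln n)\rfloor$ and $\beta=\rho^{K/2}$. Let
$x_t$ copy $x_{t-K}$ with probability $(1+\beta)/2$ and flip it
otherwise. Blocks of length~$K$ are uniform. The only nonzero
decrement is $D=D_K\in[\beta^2/2,\beta^2]$, so the entropy bounds
hold, and $n2^{-K}D\ge\frac12\ln n$. The variations sum to
$K\beta\to0$. Thus $\Var N(v)\le C\mu_v$ and $\E W_v\le C$ for all
words~$v$, with counts over positions $1,\dots,n$.

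Let $P_s$ be the product of $g(x_t\mid x_{<t})$ over positions with
context~$s$. Put $\kappa_s=\mathrm{KT}_s/P_s$ and
$\varphi_s=Q_s/P_s$. A product of the $\varphi_s$ over disjoint
contexts is a likelihood ratio, so it has mean one. The redundancy is
$-\E\ln\varphi_\emptyset-KD$.

Let $q$ be the largest integer with $2^q\le c_2\ln n$, for a small
constant~$c_2$, and put $\tau=\frac12(2^q-1)\ln2$. The ratio
$\varphi_\emptyset$ is an average over trees of depth at most~$K$.
Each term is a product of $\kappa_v$ over leaves above depth~$K$ and
of $\varphi_u$ over leaves at depth~$K$. The leaves of a tree satisfy
$\sum_v2^{K-|v|}=2^K$, so
\begin{equation}\label{eq:ctw}
\ln\varphi_\emptyset\le-\tau2^K
+\sum_{|v|<K}\bigl(\ln\kappa_v+\tau2^{K-|v|}\bigr)_+
+\sum_{|u|=K}(\ln\varphi_u+\tau)_+ .
\end{equation}
The last sum is absent if the depth limit is below~$K$.

For $|v|<K$ we have $\ln\kappa_v\le W_v-\Lambda_v$, where
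$\Lambda_v=\ln(2^{N(v)}P_v)$. The variable $\Lambda_v$ is $DN(v)$ plus
a martingale of variance at most $C\beta^2\mu_v$. Its mean is
$D\mu_v\ge2\tau2^{K-|v|}$, and its variance is at most $CD\mu_v$. Thus
$\E(D\mu_v/2-\Lambda_v)_+\le\Var\Lambda_v/(2D\mu_v)\le C$. Each term of
the first sum in~\eqref{eq:ctw} has mean at most~$C$.

Fix $u$ of length~$K$. Its subtree has at most $2c_2\ln n$ nodes~$v$
down to depth $K+q$. For these, Stirling's formula gives
$\kappa_v\le Ce^{W_v}/\sqrt{N(v)+1}$, and $\mu_v\ge n^{(1-\alpha)/2}$.
Except with probability $C/\ln n$, we have $N(v)\ge\mu_v/2$ and
$W_v\le\frac{1-\alpha}{8}\ln n$. So, for small~$c_2$, all these nodes
satisfy $\kappa_v\le e^{-2\tau}$ with probability at least~$\frac34$.

On that event, expand $\varphi_u$ down to depth $K+q$. Every term
contains a factor~$\kappa_v$, except that of the full tree, whose
weight is $2^{-(2^q-1)}=e^{-2\tau}$. Delete all factors~$\kappa_v$
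from the expansion, and raise the weight of the full tree to one. This
defines a variable~$Y$ with $\E Y\le2$, and
$\varphi_u\le e^{-2\tau}Y$ on the event. Hence
$\Pr(\varphi_u>e^{-\tau})\le\frac14+2e^{-\tau}\le\frac12$. Since
$\E(\ln\varphi_u)_+\le\E\varphi_u=1$, each term of the last sum
in~\eqref{eq:ctw} has mean at most $1+\tau/2$. Altogether
$-\E\ln\varphi_\emptyset\ge2^K(\tau/2-C)\ge c\,2^K\ln n$.
\end{proof}

\section{Implementation}
\label{sec:impl}

\emph{Complexity.} For a given weight, tabulating~\eqref{eq:law} takes
$O(N(s))$ arithmetic operations, and only contexts that occur need a
table. One order therefore costs $O(n)$. Given $K$, $A$ and~$r$, the
length~\eqref{eq:length} separates over orders, so each~$j_k$ is
optimized alone. The upper bounds of Theorems~\ref{thm:order}
and~\ref{thm:sharp} use only $K=O(\ln n)$ and $j_k=O(r\ln n)$, and
they permit the restriction $A,r\le1+\ln n$. With this restricted
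search, the guarantees of Theorems~\ref{thm:order}--\ref{thm:exact}
cost $n(\ln n)^{O(1)}$ arithmetic operations. In the tree format, the
best header at each depth is found by bottom-up pruning, in polynomial
time.

\emph{Sequential coding.} The code makes two passes, but its
redundancy does not depend on knowing~$n$. Normalize $Q^*$ at the
lengths $n_i=\lceil e^{\sqrt i}\rceil$, extend each by uniform
symbols, and mix with weights $(i+2)^{-2}$. Marginalization cannot
increase divergence. At length~$n$, the mixture therefore loses only
$O(\ln\ln n)$ against the redundancy at the first $n_i\ge n$. Since
$n_{i+1}/n_i\to1$, this one sequential code also satisfies
Theorems~\ref{thm:order}--\ref{thm:exact}. We do not give an efficient
algorithm for its conditional probabilities.

\section{Conclusions}
\label{sec:concl}

A shorter context is mismatched training data for a longer one.
Weighting it by $d_k/(2nD_k+d_k)$ turns the harmonic law of a single
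estimator into a formula for sources with unbounded memory. A bound on
the curve of conditional entropies determines the minimax redundancy
up to constants, with no assumption beyond stationarity. Under
positivity and summable variations, the decrements of the curve
determine its leading term. One code attains both results, and its
advantage over CTW can be an unbounded factor.

Three questions remain open here. The exact constant is proved only
for regular sources, and we do not claim that \eqref{eq:F} gives it on
all of $\mathcal P(\varepsilon)$. The constants depend on the alphabet
size, and the code has not been tested on byte-valued data. Finally,
it would be useful to know whether a one-pass smoothing rule of the
kind used in~\cite{CW,MP} can attain~\eqref{eq:F}.

\end{document}
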